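# Realized Conformal Coverage for Time Series: A Sharp Functional-Dependence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much temporal dependence the central limit theorem for realized conformal coverage can tolerate. The setting is split conformal prediction for stationary causal time series, with Lipschitz scores that have a bounded marginal density. Suppose that the $L^r$ functional dependence measure of the data, $2\le r<\infty$, is bounded by a nonincreasing sequence $d_k$. Realized coverage has a root-$n$ Gaussian limit for every such series if and only if $\sum_k k^{-1/(2r+2)}d_k^{\,r/(r+1)}<\infty$. The same criterion is necessary and sufficient for Donsker's theorem over this class. For $r=2$ and $d_k=k^{-a}$, it reads $a>5/4$.

The limit theorem holds jointly over all nominal levels. The predictor may be trained by any algorithm on the past of the same series, provided that the Lipschitz and density bounds hold with fixed constants. A block-based standard error is consistent under the same conditions, and gives a valid test when the limiting variance is bounded away from zero. For equal windows and $1/2<a\le5/4$, we find the worst-case rate of the coverage error. For equal windows, a fixed predictor and $1<a\le5/4$, the levels at which normality fails form a set of Hausdorff dimension at most $5-4a$, and this bound is attained.

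## 1 Introduction

Split conformal prediction turns a point predictor into a prediction set by taking an empirical quantile of held-out scores (Vovk et al., 2005; Lei et al., 2018). On a time series, the set is judged by its realized coverage, the fraction of later responses that it contains. A normal reference distribution is the natural way to decide whether that fraction is unusual, but two questions come first. How much dependence in the data does the normal reference tolerate? And does it survive when the predictor has been fitted to the same series? This paper answers both questions for Lipschitz scores with a bounded marginal density.

Suppose that an analyst fits a neural network to two years of hourly data, calibrates it on the next quarter, and audits it on the quarter after that. If the data have short memory, it is tempting to conclude that realized coverage has root-$n$ fluctuations. This conclusion can be false. We construct a score process whose Lipschitz averages all obey the central limit theorem (CLT) and whose conditional density lies between $1/2$ and $3/2$, but whose coverage error at the 90% level is of larger order. We also show exactly how much faster the dependence must decay to exclude this behavior.

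Oliveira et al. (2024) and Barber and Pananjady (2025) give coverage guarantees under mixing, including for predictors trained on the same series. Gazin (2024) gives limit laws for realized coverage with independent data. The closest work is Zhai, Cheng and Wu (2026a), who prove a realized-coverage CLT and justify a block-based test using the functional dependence measure (FDM) of Wu (2005). Their companion paper (2026b) studies interval length.

Their CLT assumes an independently trained predictor and summable FDM of the *coverage indicators*. Models usually supply the FDM of the *data*. If that decays like $k^{-a}$ in $L^r$, their transfer lemma requires $a>2+2/r$ for the CLT and $a>6+6/r$ for the variance estimator. For $r=2$ these conditions are $a>3$ and $a>9$. They leave training on the same series open.

The same difficulty arises for the empirical process. Wu (2008) and Phandoidaen and Richter (2022) handle indicators through regularity of conditional distributions. Results that need only marginal regularity include Dedecker and Prieur (2007), Berkes et al. (2009) and Dedecker (2010). The best sufficient rate that we know for general causal processes combines the last of these with the coupling bounds of Dedecker and Prieur (2005, 2007), and is $a>3/2+1/r$. We show that the true threshold is $a>1+1/(2r)$.

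Our proof does not estimate the FDM of an indicator. It controls the transport distance between the conditional and marginal laws of a score, and splits the empirical process by time lag and by resolution. The splitting by lag is the mixingale method of McLeish (1975). At one threshold and for a fixed score, our transport bound reduces the CLT to the criterion of Maxwell and Woodroofe (2000), which Cuny (2017) extends to smooth Banach spaces. The main new step is a self-bounding estimate that reaches the supremum norm with no logarithmic loss. The transport bound holds for all Lipschitz scores at once, so it also covers a score chosen from the past.

The paper makes three contributions, each for stationary causal data and $2\le r<\infty$.

1. **An exact dependence criterion.** For Lipschitz scores with bounded marginal density, one series test on a monotone FDM bound decides both the realized-coverage CLT and Donsker's theorem over the resulting class.
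2. **Inference after training on the same series.** Under that test, we prove a uniform Bahadur representation, a functional CLT and consistency of the block-based standard error. Beyond fixed Lipschitz and density bounds, the learner needs no stability, consistency or complexity condition, and no gap before calibration.
3. **Behavior below the threshold.** For polynomial decay and equal windows, we find the worst-case rate of the coverage error. For a fixed score, we also find the largest possible dimension of the set of levels at which normality fails.

Section 2 fixes notation. Section 3 contains the positive results, and Section 4 shows that they are sharp. All proofs are in the appendices.

## 2 Setup

Let $Z_t=(X_t,Y_t)=H(\ldots,\varepsilon_{t-1},\varepsilon_t)$ take values in a Euclidean space, with iid innovations $\varepsilon_t$. Fix $r\in[2,\infty)$ and assume $Z_0\in L^r$. Let $Z_k^*$ be the value of $Z_k$ after $\varepsilon_0$ is replaced by an independent copy. The FDM and its square tail are

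$$
\delta_r(k)=\|Z_k-Z_k^*\|_r,\qquad \Delta(k)=\Big\{\sum_{j\ge k}\delta_r(j)^2\Big\}^{1/2}.
$$

Let $\mathcal F_t$ be generated by the innovations up to time $t$ and by any algorithmic randomness, which is independent of the innovations.

The score $\hat s$ is an $\mathcal F_0$-measurable random continuous function, and it may change with the sample sizes. The leading example is $\hat s(X,Y)=|Y-\hat\mu(X)|$, with $\hat\mu$ trained on data up to time $0$. We call the score *fixed* if it is deterministic and does not change with the sample sizes. Put $V_t=\hat s(Z_t)$.

Calibration uses times $1,\ldots,n$, and testing uses the next $m$ times. For nominal coverage $x=1-\alpha\in(0,1)$, let $\hat q_n(x)$ be the calibration order statistic of rank $k_n=\lceil(n+1)x\rceil$, or $\infty$ if $k_n>n$. Realized coverage is

$$
\widehat{\mathrm{Cov}}_{n,m}(x)=\frac1m\sum_{t=n+1}^{n+m}\mathbf 1\{V_t\le\hat q_n(x)\}.
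$$

For a deterministic score $s$, write $F_s(v)=\mathbb P\{s(Z_0)\le v\}$. Define

$$
\hat F=F_{\hat s},\qquad U_t=\hat F(V_t),\qquad \xi_t(x)=\mathbf 1\{U_t\le x\}-x\quad(0\le x\le1),
$$

and set $\xi_t=0$ outside $[0,1]$. For a trained score, $(U_t)$ need be neither stationary nor uniform.

## 3 General time series

**Assumption 1 (Score regularity).** There is a constant $\Lambda$ such that, almost surely, $\hat F$ is continuous and $z\mapsto\hat F(\hat s(z))$ is $\Lambda$-Lipschitz.

This holds with $\Lambda=LM$ if $\hat s$ is $L$-Lipschitz and $\hat F$ has a density bounded by $M$. We call a deterministic score *admissible* if it satisfies Assumption 1 with the same $\Lambda$. The innovations may be discrete, and the series need not be mixing.

Some regularity of a trained score is unavoidable. Let $Z_t=(Z_{t-1}+\varepsilon_t)/2$ with fair Bernoulli innovations. Then $Z_t\in2^{-t}(Z_0+\mathbb Z)$, and these null sets are almost surely disjoint. A learner who sees $Z_0$ and may use discontinuous scores can assign score $0$ at calibration times and $1$ at test times, without changing $\hat F$.

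Define $w(0)=1$ and

$$
w(k)=\min\big\{1,(\Lambda\Delta(k))^{r/(r+1)}\big\},\qquad \Theta_N=1+\sum_{k=1}^N\frac{w(k)}{\sqrt k}.
$$

**Theorem 1 (Non-asymptotic bound at all levels).** *Under Assumption 1, for all $n,m\ge1$,*

$$
\Big\|\sup_{0<x<1}\big|\widehat{\mathrm{Cov}}_{n,m}(x)-x\big|\Big\|_2\le C\Big(\frac{\Theta_n}{\sqrt n}+\frac{\Theta_m}{\sqrt m}\Big),
$$

*where $C$ depends only on $r$.*

*Proof: Appendix A.4.*

Under geometric FDM decay, $\Theta_N=O(\sqrt{\log(e+\Lambda)})$, so a large Lipschitz constant costs little. The limit theory requires only that $\Theta_N$ stay bounded.

**Assumption 2 (Functional dependence).** $\sum_{k\ge1}k^{-1/2}\Delta(k)^{r/(r+1)}<\infty$.

If $\delta_r(k)=O(d_k)$ with $d_k$ nonincreasing, Assumption 2 follows from

$$
\sum_{k\ge1}k^{-1/(2r+2)}\,d_k^{\,r/(r+1)}<\infty. \tag{1}
$$

Indeed, by Cauchy condensation, (1) is equivalent to

$$
\sum_{l\ge0}2^{l/2}\big(2^{l/2}d_{2^l}\big)^{r/(r+1)}<\infty, \tag{2}
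$$

and $\Delta(2^l)^{r/(r+1)}$ is at most a constant times $\sum_{i\ge l}(2^{i/2}d_{2^i})^{r/(r+1)}$. For $d_k=k^{-a}$, condition (1) means $a>1+1/(2r)$.

In the next three results, the data process and $\Lambda$ are held fixed.

**Theorem 2 (Uniform Bahadur representation).** *Under Assumptions 1–2, as $n,m\to\infty$, uniformly in $0<x<1$,*

$$
\hat F(\hat q_n(x))-x=-\frac1n\sum_{t=1}^n\xi_t(x)+o_{\mathbb P}(n^{-1/2}),
$$

$$
\widehat{\mathrm{Cov}}_{n,m}(x)-x=\frac1m\sum_{t=n+1}^{n+m}\xi_t(x)-\frac1n\sum_{t=1}^n\xi_t(x)+o_{\mathbb P}(n^{-1/2}+m^{-1/2}).
$$

*Proof: Appendix A.4.*

Ties are allowed, and no lower bound on the score density is needed. For the main result, write

$$
\mathbb C_{n,m}(x)=\sqrt{\frac{nm}{n+m}}\,\big\{\widehat{\mathrm{Cov}}_{n,m}(x)-x\big\}.
$$

Let $d_{\rm BL}$ be the bounded-Lipschitz distance between laws of bounded functions, under the supremum norm.

**Theorem 3 (Asymptotic normality of the coverage curve).** *Suppose that Assumption 2 holds.*

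*(i) For each fixed admissible score $s$, the process $n^{-1/2}\sum_{t\le n}\xi_t$ converges weakly to a centered Gaussian process with continuous paths. Denote its law by $\mathcal G_s$. Its variance at $x$ is*

$$
\sigma_s^2(x)=\lim_{n\to\infty}n^{-1}\operatorname{Var}\Big\{\sum_{t\le n}\xi_t(x)\Big\},
$$

*which may be zero.*

*(ii) For trained scores satisfying Assumption 1, as $n,m\to\infty$ in any manner,*

$$
d_{\rm BL}\big\{\operatorname{Law}(\mathbb C_{n,m}\mid\mathcal F_0),\ \mathcal G_{\hat s}\big\}\xrightarrow{\mathbb P}0.
$$

*Proof: Appendix A.5.*

Part (i) with $s(z)=z$ is Donsker's theorem for a real causal process with bounded marginal density. Part (ii) says that training on the adjacent past has no first-order effect on the reference law, even if the fitted score never converges.

The variance can be estimated by the block estimator of Zhai, Cheng and Wu (2026a). Split the calibration times into $B=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$. Let $\bar I_j(x)$ be the fraction of scores in block $j$ that are at most $\hat q_n(x)$, and let $\bar I(x)$ be the mean of these fractions. Put

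$$
\hat\sigma^2(x)=\frac\ell B\sum_{j=1}^B\{\bar I_j(x)-\bar I(x)\}^2.
$$

**Proposition 4 (Block-based inference).** *Suppose that Assumptions 1–2 hold, $\ell\to\infty$ and $\ell/n\to0$. Then*

$$
\sup_{0<x<1}|\hat\sigma(x)-\sigma_{\hat s}(x)|\xrightarrow{\mathbb P}0.
$$

*If also $m\to\infty$ and $1/\sigma_{\hat s}(x)=O_{\mathbb P}(1)$ at a given level $x$, then*

$$
\frac{\widehat{\mathrm{Cov}}_{n,m}(x)-x}{\hat\sigma(x)\sqrt{1/n+1/m}}\xrightarrow{d}N(0,1).
$$

*Proof: Appendix A.6.*

Estimating the variance therefore requires no faster decay than the CLT itself.

## 4 A study of slowly decaying dependence

We now let (1) fail. All counterexamples are *regular score processes*. By this we mean that $Z_t=V_t$ is real and causal, $s(z)=z$, the marginal law is uniform on $[0,1]$, and the conditional density given $\mathcal F_{t-1}$ lies in $[1/2,3/2]$ on that interval. Assumption 1 then holds with $\Lambda=1$, so the failures come from dependence alone.

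**Theorem 5 (Necessity of the criterion).** *Let $d_k$ be positive and nonincreasing, suppose that the series in (1) diverges, and fix $x\in(0,1)$. There is a regular score process with $\delta_r(k)\le d_k$ for all $k\ge1$ and $\sum_k\delta_r(k)<\infty$, for which neither*

$$
\sqrt n\,\{\widehat{\mathrm{Cov}}_{n,n}(x)-x\}\qquad\text{nor}\qquad n^{-1/2}\sum_{t\le n}\xi_t(x)
$$

*is tight.*

*Proof: Appendix B.2.*

Theorems 3 and 5 together show that (1) is necessary and sufficient over the class $\delta_r(k)=O(d_k)$, both for the coverage CLT and for Donsker's theorem. For example, $d_k=k^{-5/4}\{\log(k+1)\}^{-b}$ suffices in $L^2$ exactly when $b>3/2$. The counterexample has summable FDM, so each Lipschitz function of its scores obeys the CLT (Wu, 2005).

For polynomial decay, Theorem 1 remains sharp below the threshold. Define

$$
\rho_n=\begin{cases}n^{-1/2}\log n,&a=1+1/(2r),\\[2pt] n^{-(a-1/2)r/(r+1)},&1/2<a<1+1/(2r).\end{cases}
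$$

**Theorem 6 (Worst-case rate).** *Let $1/2<a\le1+1/(2r)$. Under Assumption 1 and $\delta_r(k)=O(k^{-a})$,*

$$
\Big\|\sup_x|\widehat{\mathrm{Cov}}_{n,n}(x)-x|\Big\|_2=O(\rho_n).
$$

*Conversely, for each $x\in(0,1)$ there are $c>0$ and a regular score process with $\delta_r(k)=O(k^{-a})$ such that*

$$
\liminf_{n\to\infty}\mathbb P\big\{|\widehat{\mathrm{Cov}}_{n,n}(x)-x|\ge c\rho_n\big\}>0.
$$

*Proof: Appendix B.2.*

These examples are built around one level, so it is natural to ask how many levels can fail together. For a fixed score, let $\mathcal E$ be the set of $x\in(0,1)$ at which $\mathbb C_{n,n}(x)$ does not converge to a centered, possibly degenerate, normal law.

**Theorem 7 (Exceptional levels).** *Let $1<a\le1+1/(2r)$. For a fixed admissible score and $\delta_r(k)=O(k^{-a})$, the Hausdorff dimension of $\mathcal E$ satisfies*

$$
\dim_{\rm H}\mathcal E\le1-2r(a-1).
$$

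*Equality holds for some regular score process with this decay. For $a\le1$, there is a regular score process with this decay and $\mathcal E=(0,1)$.*

*Proof: Appendix B.3.*

For $r=2$, equal windows and a fixed score, the results give the following picture.

| FDM exponent | Worst-case coverage error | Levels at which normality can fail |
|---|---|---|
| $a>5/4$ | $n^{-1/2}$ | none |
| $a=5/4$ | $n^{-1/2}\log n$ | a nonempty set of dimension $0$ |
| $1<a<5/4$ | $n^{-(2a-1)/3}$ | a set of dimension $5-4a$ |
| $1/2<a\le1$ | $n^{-(2a-1)/3}$ | all |

## 5 Discussion

Summable functional dependence of the data does not by itself justify a normal reference for realized coverage. Under score regularity, condition (1) does, and no weaker monotone bound on the $L^r$ FDM can replace it. In the intermediate polynomial range, the CLT for a fixed score holds at almost every level, but can fail at any prescribed one.

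The criterion is sharp over a class of processes, and an individual model may satisfy the CLT without it. We do not claim that our hypotheses contain the indicator-level hypothesis of Zhai, Cheng and Wu (2026a). Their stronger tail condition also implies a positive limiting variance, which we assume for studentization. The case $r<2$, nonstationary data, and predictors updated during calibration or testing are not treated here.

## A Proofs for general time series

Appendices A.1 and A.2 collect transport and martingale bounds. Appendix A.3 proves the maximal inequality on which the positive results rest. Appendices A.4–A.6 deduce the results of Section 3.

Constants $C$ depend only on $r$ and on any subscript. We write $|\cdot|_\infty$ for the supremum norm of a function and $|\cdot|_q$ for the $\ell^q$ norm of a vector. A *window* $T$ is a set of $N$ consecutive positive integers, and $S_T=\sum_{t\in T}\xi_t$.

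### A.1 Transport bounds and coupling

Let $G_0$ be the uniform CDF, viewed as a function on $\mathbb R$. For $j\in\mathbb Z$, let $\mathcal I_j$ be the finite family of open intervals that have length $2^{-j}$, have endpoints in $2^{-j-1}\mathbb Z$, and meet $[0,1]$. Each point lies in at most two of them. Write $c_I(g)$ for the average of $g$ on the right half of $I$ minus its average on the left half.

**Lemma 8.** *Let $G$ be the CDF of a law on $[0,1]$. Put $g=G-G_0$ and $\mathcal W(g)=\int|g|^r$. Then $\mathcal W(g)\le\mathbb E|U-U'|^r$ whenever $U\sim G$ and $U'\sim G_0$. Moreover,*

$$
|g|_\infty^{r+1}\le C\mathcal W(g),\qquad
\sum_{I\in\mathcal I_j}|c_I(g)|^r\le C2^j\mathcal W(g),\qquad
\sum_{I\in\mathcal I_j}|c_I(g)|^{r+1}\le C\mathcal W(g), \tag{3}
$$

*and, for $I\in\mathcal I_j$,*

$$
|c_I(g)|\le c_I(g)+2^{-j}. \tag{4}
$$

*Proof.* Integrate $r|u-y|^{r-1}$ over the region between the graph of $G$ and the diagonal, in both orders. This gives

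$$
\mathcal W(g)=\int_0^1|G^{-1}(u)-u|^r\,du. \tag{5}
$$

The quantile coupling minimizes $\mathbb E|U-U'|^r$, which proves the first claim.

For $z\ge0$, monotonicity of $G$ gives

$$
g(y+z)\ge g(y)-z,\qquad g(y-z)\le g(y)+z. \tag{6}
$$

Hence $\mathcal W(g)\ge|g(y)|^{r+1}/(r+1)$ for every $y$. Jensen's inequality gives $|c_I(g)|^r\le2^{r+j}\int_I|g|^r$. These facts prove the first two bounds in (3).

Let $\mu_I$ be the $G$-mass of $I$. Then $0\le c_I(G)\le\mu_I$ and $0\le c_I(G_0)\le|I|/2$, which implies (4).

For the last bound in (3), the intervals with $|c_I(g)|\le4|I|$ are handled by the second bound. Every other interval has $\mu_I\ge|c_I(g)|>4|I|$. The set $\{u:G^{-1}(u)\in I\}$ has measure $\mu_I$, while the points within distance $\mu_I/8$ of $I$ have measure at most $\mu_I/2$. Thus that set contributes at least $(\mu_I/2)(\mu_I/8)^r$ to (5). Summing over $I$ completes the proof. ∎

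For $t\ge1$ and $0\le k\le t$, use a regular conditional law to define

$$
g_{t,k}(y)=\mathbb P(U_t\le y\mid\mathcal F_{t-k})-G_0(y).
$$

Put $g_{t,k}=g_{t,t}$ for $k>t$. Note that $g_{t,0}=\xi_t$.

**Lemma 9.** *Under Assumption 1, $\mathbb E\,\mathcal W(g_{t,k})\le Cw(k)^{r+1}$ for $0\le k\le t$.*

*Proof.* Since $\mathcal W\le1$, we may take $k\ge1$. Let $Z_t^{[k]}$ be the value of $Z_t$ after all innovations at times at most $t-k$ are replaced by independent copies. The increments

$$
\mathbb E(Z_t\mid\varepsilon_{t-j},\ldots,\varepsilon_t)-\mathbb E(Z_t\mid\varepsilon_{t-j+1},\ldots,\varepsilon_t)
$$

are martingale differences in $j$, with $L^r$ norms at most $\delta_r(j)$. Burkholder's inequality in Euclidean space, whose constant is free of the dimension, gives

$$
\|Z_t-Z_t^{[k]}\|_r\le2\|Z_t-\mathbb E(Z_t\mid\varepsilon_{t-k+1},\ldots,\varepsilon_t)\|_r\le C\Delta(k). \tag{7}
$$

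Given $\mathcal F_{t-k}$, the score is known and $Z_t^{[k]}$ has the stationary law. Therefore $\hat F(\hat s(Z_t^{[k]}))$ is conditionally uniform. Lemma 8 yields

$$
\mathcal W(g_{t,k})\le\Lambda^r\,\mathbb E\big(|Z_t-Z_t^{[k]}|^r\mid\mathcal F_{t-k}\big).
$$

Take expectations, and use (7) together with $\mathcal W\le1$. ∎

### A.2 Martingale bounds and the lag decomposition

**Lemma 10.** *Let $D_t$, $t\in T$, be bounded adapted finite-dimensional vectors with $\mathbb E(D_t\mid\mathcal F_{t-M})=0$. For $2\le q<\infty$, with squares and roots taken coordinatewise,*

$$
\mathbb E\Big|\sum_tD_t\Big|_q^2\le C_qM\,\mathbb E\Big|\Big(\sum_tD_t^2\Big)^{1/2}\Big|_q^2\le C_qM\sum_t\mathbb E|D_t|_q^2.
$$

*Proof.* We use the UMD property of $\ell^q$ (Hytönen et al., 2016, Chapter 4). It states that changing the signs of martingale differences $A_i$ changes $\mathbb E|\sum A_i|_q^2$ by at most a factor depending only on $q$. Averaging over independent signs, and then applying Jensen's and Khintchine's inequalities, gives

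$$
\mathbb E\Big|\sum A_i\Big|_q^2\le C_q\,\mathbb E\Big|\Big(\sum A_i^2\Big)^{1/2}\Big|_q^2.
$$

Split $T$ into consecutive blocks of length $M$, the last possibly shorter. The sums over odd blocks are martingale differences, and so are the sums over even blocks. The square of a block sum is at most $M\sum D_t^2$ over that block. This proves the first inequality. The second is the triangle inequality in $\ell^{q/2}$. ∎

Put $\tau_0=0$ and $\tau_l=2^{l-1}$ for $l\ge1$. Define $l_N$ by $N\le2^{l_N}<2N$.

We record a scalar consequence. Suppose that $\phi_t$ is bounded and adapted, and that $\|\mathbb E(\phi_t\mid\mathcal F_{t-k})\|_2\le v(k)$ for $0\le k\le t$, with $v$ nonincreasing. Then

$$
\Big\|\sum_{t\in T}\phi_t\Big\|_2\le C\sqrt N\sum_{l=0}^{l_N}2^{l/2}v(\tau_l). \tag{8}
$$

To see this, telescope the conditional expectations given $\mathcal F_{(t-\tau_l)\vee0}$ over $0\le l\le l_N+1$. The $l$th difference vanishes when $t\le\tau_l$, and otherwise has norm at most $2v(\tau_l)$. Lemma 10 applies to it with $M=2^l$. The remaining conditional expectations have total norm at most $\sum_{k=1}^Nv(k)\le\sum_{l\le l_N}2^lv(\tau_l)$, which is also bounded as in (8).

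### A.3 A maximal inequality and local oscillation

Write $\omega(S,h)=\sup_{|y-z|\le h}|S(y)-S(z)|$.

**Lemma 11.** *Under Assumption 1, every window of length $N$ satisfies $\big\||S_T|_\infty\big\|_2\le C\Theta_N\sqrt N$. If Assumption 2 also holds, then*

$$
\lim_{h\downarrow0}\ \limsup_{N\to\infty}\ \sup_{T,\hat s}\ N^{-1/2}\|\omega(S_T,h)\|_2=0. \tag{9}
$$

*The supremum is over windows of length $N$ and scores satisfying Assumption 1.*

*Proof.* **Step 1: decomposition by lag.** Put $w_l=w(\tau_l)$ and $e_l=2^{l/2}w_l$. Since $w$ is nonincreasing, $\sum_{l\le l_N}e_l\le C\Theta_N$. Write

$$
D_{t,l}=g_{t,\tau_l}-g_{t,\tau_{l+1}},\qquad
S^\circ=\sum_{l=0}^{l_N}\sum_{t\in T}D_{t,l},\qquad
R=\sum_{t\in T}g_{t,\tau_{l_N+1}},
$$

so that $S_T=S^\circ+R$. Lemmas 8 and 9 give

$$
\big\||R|_\infty\big\|_2\le C\sum_{k=1}^Nw(k)\le C\Theta_N\sqrt N. \tag{10}
$$

Under Assumption 2, the middle expression is $o(\sqrt N)$ by Kronecker's lemma.

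The function $D_{t,l}$ vanishes if $t\le\tau_l$. Otherwise both of its terms have lag at least $\tau_l$. Hence

$$
\mathbb E\sum_{I\in\mathcal I_j}|c_I(D_{t,l})|^r\le C2^jw_l^{r+1},\qquad
\mathbb E\sum_{I\in\mathcal I_j}|c_I(D_{t,l})|^{r+1}\le Cw_l^{r+1}. \tag{11}
$$

Terms with $w_l=0$ vanish and are omitted below. Define

$$
x_{l,j}=\Big\|\max_{I\in\mathcal I_j}\Big|\sum_{t\in T}c_I(D_{t,l})\Big|\Big\|_2.
$$

Apply Lemma 10 with $M=2^l$, first for $q=r$ and then for $q=r+1$. By (11),

$$
x_{l,j}\le C\sqrt N\,e_l(2^jw_l)^{1/r},\qquad x_{l,j}\le C\sqrt N\,e_l. \tag{12}
$$

The first bound is summable over coarse resolutions, where $2^{-j}\ge w_l$. The second is not summable over fine resolutions, but it can be used to improve itself.

**Step 2: the self-bounding estimate.** By (4), for $l\le l_N+1$ and $I\in\mathcal I_j$,

$$
\sum_{t\in T}|c_I(g_{t,\tau_l})|\le N2^{-j}+c_I\Big(R+\sum_{i=l}^{l_N}\sum_{t\in T}D_{t,i}\Big).
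$$

For fixed $l\le l_N$ and $j$, put

$$
P=\max_{I\in\mathcal I_j}\frac1N\sum_t|c_I(D_{t,l})|,\qquad
Q=\frac1N\sum_t\sum_{I\in\mathcal I_j}|c_I(D_{t,l})|^{r+1}.
$$

The preceding inequality at $l$ and $l+1$, together with (10) and the second bound in (12), gives

$$
\mathbb EP\le C\big(2^{-j}+\Theta_N/\sqrt N\big).
$$

Also $\mathbb EQ\le Cw_l^{r+1}$ by (11).

For real numbers $c_t$, Hölder's inequality gives $(\sum c_t^2)^r\le(\sum|c_t|)^{r-1}\sum|c_t|^{r+1}$. Consequently

$$
\Big[\sum_{I\in\mathcal I_j}\Big\{\sum_tc_I(D_{t,l})^2\Big\}^r\Big]^{1/r}\le NP^{1-1/r}Q^{1/r}.
$$

The left side is the squared norm of the square function in Lemma 10, with $q=2r$. Since $\mathbb E(P^{1-1/r}Q^{1/r})\le(\mathbb EP)^{1-1/r}(\mathbb EQ)^{1/r}$, that lemma yields

$$
x_{l,j}\le C\sqrt N\,e_l\Big(\frac{2^{-j}+\Theta_N/\sqrt N}{w_l}\Big)^{(r-1)/(2r)}. \tag{13}
$$

Fix $\epsilon\in(0,1]$, and choose $J'\in\mathbb Z$ with $\epsilon\Theta_N/\sqrt N<2^{-J'}\le2\epsilon\Theta_N/\sqrt N$. Put

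$$
\chi(y)=\min\{y^{1/r},y^{-(r-1)/(2r)}\},\qquad M_j=\max_{I\in\mathcal I_j}|c_I(S^\circ)|.
$$

Combining (12) and (13) gives

$$
\|M_j\|_2\le C_\epsilon\sqrt N\sum_{l\le l_N}e_l\,\chi(2^jw_l),\qquad j\le J'. \tag{14}
$$

Moreover, $\sup_{y>0}\sum_{j\in\mathbb Z}\chi(2^jy)\le C$.

**Step 3: summation over resolutions.** Let $\Pi_j$ average a function over dyadic cells of length $2^{-j}$. Then $|\Pi_{j+1}S^\circ-\Pi_jS^\circ|_\infty\le M_j/2$.

The function $S_T+NG_0$ is nondecreasing. On a cell of level $J'$, the function $S_T$ therefore lies between its averages on the two neighboring cells, up to an error $2N2^{-J'}$. Averages on neighboring cells differ by at most $M_{J'-1}+2|R|_\infty$. Thus, for $J<J'$,

$$
|S_T-\Pi_JS_T|_\infty\le2N2^{-J'}+2\sum_{J\le j<J'}M_j+4|R|_\infty. \tag{15}
$$

Take $\epsilon=1$ and let $J\to-\infty$, so that $\Pi_JS_T\to0$. Then (10) and (14) prove the maximal inequality.

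For the oscillation, note that

$$
\omega(S_T,2^{-J})\le2|S_T-\Pi_JS_T|_\infty+M_{J-1}+2|R|_\infty.
$$

Under Assumption 2, the limit superior in (9) at $h=2^{-J}$ is therefore at most

$$
8\epsilon\Theta_\infty+C_\epsilon\sum_{l\ge0}e_l\sum_{j\ge J-1}\chi(2^jw_l).
$$

Let $J\to\infty$, using dominated convergence, and then let $\epsilon\downarrow0$. ∎

### A.4 The coverage bound and the Bahadur representation

*Proof of Theorems 1 and 2.* Write $\hat x=\hat F(\hat q_n(x))$, and let $S_{\rm cal}$ and $S_{\rm test}$ be the sums $S_T$ over the two windows. Monotonicity of $\hat F$ gives

$$
\mathbf 1\{U_t<\hat x\}\le\mathbf 1\{V_t\le\hat q_n(x)\}\le\mathbf 1\{U_t\le\hat x\}. \tag{16}
$$

At most $k_n-1\le nx+1$ calibration times have $U_t<\hat x$. At least $\min(k_n,n)\ge nx$ of them have $U_t\le\hat x$. Hence

$$
-\frac{S_{\rm cal}(\hat x)}n\le\hat x-x\le\frac{1-S_{\rm cal}(\hat x-)}n,\qquad
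\frac{S_{\rm test}(\hat x-)}m\le\widehat{\mathrm{Cov}}_{n,m}(x)-\hat x\le\frac{S_{\rm test}(\hat x)}m. \tag{17}
$$

The maximal inequality in Lemma 11 now proves Theorem 1.

Under Assumption 2, it also gives $\sup_x|\hat x-x|\to0$ in probability. By (9), replacing $\hat x$ or $\hat x-$ by $x$ changes $S_{\rm cal}$ by $o_{\mathbb P}(\sqrt n)$ and $S_{\rm test}$ by $o_{\mathbb P}(\sqrt m)$, uniformly in $x$. Substituting in (17) proves Theorem 2. ∎

### A.5 Finitely dependent approximation and realized coverage

For an admissible $s$, let $\xi_t^s$ denote $\xi_t$ computed with that score. For positive integers $J,K$, put

$$
\zeta_t^s=\mathbb E(\Pi_J\xi_t^s\mid\varepsilon_{t-K+1},\ldots,\varepsilon_t).
$$

This is a stationary, centered, $K$-dependent sequence of step functions, bounded by $1$, on $2^J$ cells. We define $\zeta_t^{\hat s}$ by substituting $s=\hat s$.

**Lemma 12.** *Under Assumptions 1–2, for each $\epsilon>0$ there are $J,K$ such that*

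$$
\limsup_{N\to\infty}\ \sup_{T,\hat s}\ N^{-1/2}\Big\|\Big|\sum_{t\in T}(\xi_t-\zeta_t^{\hat s})\Big|_\infty\Big\|_2\le\epsilon.
$$

*Proof.* By (9), choose $J$ so that replacing $\xi_t$ by $\Pi_J\xi_t$ costs at most $\epsilon/2$. On a given cell, $\Pi_J\xi_t^s=f_s(Z_t)$ for a $2^J\Lambda$-Lipschitz function $f_s$. Let $\phi_t$ be the value of $\Pi_J\xi_t-\zeta_t^{\hat s}$ on this cell for $t\ge K$, and let $\phi_t=0$ otherwise. The omitted terms contribute at most $2K$ to the sum.

For $t\ge K$, we have $\phi_t=\mathbb E\{f_{\hat s}(Z_t)-f_{\hat s}(Z_t^{[K]})\mid\mathcal F_t\}$. By (7), for large $K$,

$$
\|\phi_t\|_2\le C2^J\Lambda\Delta(K)\le C2^Jw(K).
$$

For $K\le k\le t$, we have $\mathbb E(\zeta_t^{\hat s}\mid\mathcal F_{t-k})=0$. Lemmas 8 and 9 then give $\|\mathbb E(\phi_t\mid\mathcal F_{t-k})\|_2\le Cw(k)$.

Thus (8) applies with $v(k)=C2^Jw(k\vee K)$. By dominated convergence, $\sum_l2^{l/2}w(\tau_l\vee K)\to0$ as $K\to\infty$. Sum over the $2^J$ cells and take $K$ large. ∎

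*Proof of Theorem 3.* Fix $\epsilon>0$, and take $J,K$ from Lemma 12.

*Part (i).* The CLT for $K$-dependent vectors gives a Gaussian limit $\mathcal G_s^\epsilon$ for $n^{-1/2}\sum_{t\le n}\zeta_t^s$, with convergence of covariances. Let $\sigma_{s,\epsilon}^2(x)$ be its variance function. Since $\epsilon$ is arbitrary, Lemma 12 implies that the covariances of $n^{-1/2}\sum_{t\le n}\xi_t^s$ converge, and that its finite-dimensional laws have the corresponding Gaussian limits. Property (9) supplies tightness and continuity of the limit. Passing to the limit in Lemma 12 gives, for every admissible $s$,

$$
d_{\rm BL}(\mathcal G_s,\mathcal G_s^\epsilon)\le\epsilon,\qquad\sup_x|\sigma_s(x)-\sigma_{s,\epsilon}(x)|\le\epsilon. \tag{18}
$$

*Part (ii).* Put $A=\sqrt{nm/(n+m)}$. Let $b_t=-A/n$ at calibration times and $b_t=A/m$ at test times. Then $\sum b_t^2=1$ and $\max|b_t|\to0$. Theorem 2 gives $|\mathbb C_{n,m}-\sum b_t\xi_t|_\infty=o_{\mathbb P}(1)$. Since $A^2\le\min(n,m)$, Lemma 12 gives

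$$
\Big\|\Big|\sum_tb_t\xi_t-\sum_{t\ge K}b_t\zeta_t^{\hat s}\Big|_\infty\Big\|_2\le2\epsilon+o(1).
$$

The last sum involves only $\hat s$ and innovations at positive times. Its law given $\mathcal F_0$ is therefore the law of $\sum_{t\ge K}b_t\zeta_t^s$, evaluated at $s=\hat s$.

The distance from this law to $\mathcal G_s^\epsilon$ tends to zero uniformly in $s$. Indeed, along any sequence of scores, pass to a subsequence on which the finitely many lag covariances converge, and apply the CLT for bounded $K$-dependent triangular arrays. The weights are constant on each window, so the covariance of the sum differs from that of $\mathcal G_s^\epsilon$ by $O(K^2\max b_t^2)$.

Together with (18), this bounds the limit superior of the expected distance in part (ii) by $3\epsilon$. Let $\epsilon\downarrow0$. ∎

### A.6 Block-based variance estimation and studentization

*Proof of Proposition 4.* Fix $\epsilon,J,K$ as above. Let $T_j$ be the $j$th block, and put $Q_j=\ell^{-1/2}\sum_{t\in T_j}\zeta_t^{\hat s}$. The estimator $\hat\sigma(x)$ is the empirical standard deviation of the numbers $\sqrt\ell\{\bar I_j(x)-\hat x\}$. By (16), each of these lies between $S_{T_j}(\hat x-)/\sqrt\ell$ and $S_{T_j}(\hat x)/\sqrt\ell$.

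For fixed $h>0$, the event $\sup_x|\hat x-x|<h$ has probability tending to one. On this event, the $j$th number differs from $Q_j(x)$ by at most

$$
E_j=\ell^{-1/2}\omega(S_{T_j},h)+|\ell^{-1/2}S_{T_j}-Q_j|_\infty.
$$

By Lemmas 11 and 12, $\max_j\|E_j\|_2\le3\epsilon$ for small $h$ and large $\ell$. The two empirical standard deviations differ by at most $(B^{-1}\sum E_j^2)^{1/2}$, whose $L^2$ norm is at most $3\epsilon$.

Given $\mathcal F_0$, the variables $Q_2,\ldots,Q_B$ are centered and $1$-dependent for large $\ell$. Their fourth moments are at most $C_K$, and their variances are $\sigma_{\hat s,\epsilon}^2(x)+O(K^2/\ell)$. The first block has bounded second moment and is negligible. Since $B\to\infty$, Chebyshev's inequality shows that the empirical standard deviation of the $Q_j(x)$ is $\sigma_{\hat s,\epsilon}(x)+o_{\mathbb P}(1)$. This is uniform in $x$, because there are only $2^J$ cells. Use (18) and let $\epsilon\downarrow0$ to obtain the first claim.

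For each $c>0$, Theorem 3(ii) shows that on the $\mathcal F_0$-event $\{\sigma_{\hat s}(x)\ge c\}$, the conditional law of $\mathbb C_{n,m}(x)/\sigma_{\hat s}(x)$ approaches $N(0,1)$. Let $c\downarrow0$ and apply Slutsky's theorem. ∎

## B Proofs for slowly decaying dependence

Appendix B.1 builds one family of score processes. Appendix B.2 uses it to prove necessity and the worst-case rate. Appendix B.3 treats the exceptional levels.

### B.1 A family of regular score processes

Let $\varepsilon_t=(\nu_t,\eta_t)$, with $\nu_t$ uniform on $[0,1]$ and $\eta_t$ standard normal, all independent. Let $h_l\ge0$, $l\ge0$, be Lipschitz functions on $[0,1]$ that vanish at both endpoints and satisfy $\sum_l|h_l'|\le\epsilon\le1/2$ almost everywhere. Define

$$
W_{t,l}=2^{-l/2}\sum_{j=1}^{2^l}\eta_{t-j},\qquad
\Gamma_t(y)=y+\sum_lh_l(y)\sin W_{t,l},\qquad
V_t=\Gamma_t^{-1}(\nu_t).
$$

The series converges because $\sum_lh_l\le\epsilon$. The function $\Gamma_t$ is the conditional CDF of $V_t$ given the past. Its slope lies in $[1-\epsilon,1+\epsilon]$, and $\mathbb E\Gamma_t(y)=y$. Thus $(V_t)$ is a regular score process. Put

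$$
\beta_n(x)=\sum_{2^l\le n}2^{l/2}h_l(x).
$$

**Lemma 13.** *For $k\ge1$,*

$$
\delta_r(k)\le C\sum_{2^l\ge k}2^{-l/2}\Big(\int_0^1h_l^r\Big)^{1/r}. \tag{19}
$$

*For each $K\ge1$, there are $\epsilon_0,c>0$, depending only on $K$, with the following property. Suppose that $\epsilon\le\epsilon_0$ and that, along a sequence of sample sizes,*

$$
\beta_n(x)\to\infty,\qquad\sqrt n\sum_{2^l>n}h_l(x)\le K\beta_n(x). \tag{20}
$$

*Then, along that sequence, $n^{-1/2}\sum_{t\le n}\xi_t(x)$ is not tight, and*

$$
\liminf\mathbb P\big\{|\widehat{\mathrm{Cov}}_{n,n}(x)-x|\ge c\beta_n(x)/\sqrt n\big\}\ge c.
$$

*Proof.* Since $\Gamma_k(V_k)=\Gamma_k^*(V_k^*)$ and $\Gamma_k^*$ has slope at least $1/2$,

$$
|V_k-V_k^*|\le2|\Gamma_k^*(V_k)-\Gamma_k(V_k)|\le2|\eta_0-\eta_0'|\sum_{2^l\ge k}2^{-l/2}h_l(V_k).
$$

Given all the Gaussian variables, $V_k$ has density at most $3/2$. This proves (19).

Let $\bar\Gamma_1$ and $\bar\Gamma_2$ be the averages of $\Gamma_t$ over the calibration and test windows. Put $A_i=\bar\Gamma_i(x)-x$ and $\lambda=\beta_n(x)/\sqrt n$.

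A sum of $\sin W_{t,l}$ over $n$ consecutive times is a centered function of the Gaussian variables, with Lipschitz constant at most $\sqrt{2^ln}$. By Gaussian concentration, its $L^4$ norm is at most an absolute constant $C_0$ times $\sqrt{2^ln}$. For $2^l>n$, we use the trivial bound $n$ instead. By (20),

$$
\|A_1\|_4,\ \|A_2\|_4\le(C_0+K)\lambda.
$$

For a lower bound, Gaussian integration by parts gives

$$
\mathbb E(\eta_i\sin W_{t,l})=e^{-1/2}2^{-l/2}\mathbf 1\{i<t\le i+2^l\}.
$$

If $n\le i\le3n/2$, only test times contribute. At least $2^l/2$ of them do so when $2^l\le n$, and all contributions are nonnegative. Hence $\mathbb E\{\eta_i(A_2-A_1)\}\ge e^{-1/2}\beta_n(x)/(2n)$. Bessel's inequality gives $\|A_2-A_1\|_2^2\ge\lambda^2/(8e)$. By the Paley–Zygmund inequality, there is $c=c(K)>0$ such that

$$
\mathbb P(|A_2-A_1|\ge3c\lambda)\ge2c. \tag{21}
$$

Given the Gaussian variables, the scores are independent with CDFs $\Gamma_t$. By symmetrization and Doob's inequality, the two empirical CDFs are uniformly within $O_{\mathbb P}(n^{-1/2})$ of $\bar\Gamma_1$ and $\bar\Gamma_2$. Since the two windows have the same law and $\sqrt n\lambda\to\infty$, (21) proves the claim about tightness.

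There are almost surely no ties, so $\bar\Gamma_1(\hat q_n(x))=x+O_{\mathbb P}(n^{-1/2})$. It follows that

$$
|\hat q_n(x)-x|\le2|A_1|+O_{\mathbb P}(n^{-1/2}),\qquad
\widehat{\mathrm{Cov}}_{n,n}(x)-x=(\bar\Gamma_2-\bar\Gamma_1)(\hat q_n(x))+O_{\mathbb P}(n^{-1/2}).
$$

The function $\bar\Gamma_2-\bar\Gamma_1$ is $2\epsilon$-Lipschitz. Therefore

$$
|\widehat{\mathrm{Cov}}_{n,n}(x)-x-(A_2-A_1)|\le4\epsilon|A_1|+o_{\mathbb P}(\lambda).
$$

By Markov's inequality, choose $\epsilon_0$ so that $\mathbb P(4\epsilon_0|A_1|>c\lambda)\le c$. Then (21) completes the proof. ∎

### B.2 Necessity and the worst-case rate

Let $\psi(y)=\min\{1,(2-|y|)_+\}$.

*Proof of Theorem 5.* Let $u_l$ be the largest integer power of two not exceeding

$$
\min\big\{2^{-l/2},(2^{l/2}d_{2^l})^{r/(r+1)}\big\}.
$$

The series (2) diverges, and truncating its terms at one preserves divergence. Hence $\sum_l2^{l/2}u_l=\infty$. Define

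$$
\mathcal L=\{l:u_l>u_i\text{ for all }i>l\}.
$$

Since $u_l\to0$, every $i$ has some $l\in\mathcal L$ with $l\ge i$ and $u_l\ge u_i$. Thus

$$
\sum_i2^{i/2}u_i\le\sum_{l\in\mathcal L}u_l\sum_{i\le l}2^{i/2}\le4\sum_{l\in\mathcal L}2^{l/2}u_l,
$$

so the last series also diverges. Along $\mathcal L$, the value $u_l$ decreases by a factor of at least two at each step.

Put $\kappa=\min(x,1-x)/2$, and set

$$
h_l(y)=\epsilon\kappa u_l\,\psi\Big(\frac{y-x}{\kappa u_l}\Big)\quad(l\in\mathcal L),\qquad h_l=0\quad(l\notin\mathcal L). \tag{22}
$$

The derivatives are supported on the essentially disjoint sets $\kappa u_l\le|y-x|\le2\kappa u_l$. Hence $\sum_l|h_l'|\le\epsilon$.

By (19) and the geometric decrease along $\mathcal L$,

$$
\delta_r(k)\le C\epsilon\sum_{l\in\mathcal L,\,2^l\ge k}2^{-l/2}u_l^{1+1/r}\le C\epsilon\min\{d_k,k^{-1-1/(2r)}\}.
$$

Also $\beta_n(x)\to\infty$, while $\sqrt n\sum_{2^l>n}h_l(x)\le4\epsilon$. Thus (20) holds with $K=1$ for all large $n$. Take $\epsilon$ small and apply Lemma 13. ∎

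*Proof of Theorem 6.* Put $\gamma=(a-1/2)r/(r+1)\in(0,1/2]$. Then $w(k)=O(k^{-\gamma})$, so $\Theta_n/\sqrt n=O(\rho_n)$. The upper bound follows from Theorem 1.

For the lower bound, let $u_l$ be the largest integer power of two not exceeding $2^{-\gamma l}$. Define $\mathcal L$ as before and use (22). Now $\mathcal L$ has bounded gaps. Inequality (19) gives $\delta_r(k)=O(k^{-a})$, and for large $n$,

$$
\beta_n(x)\asymp\epsilon\kappa\sqrt n\,\rho_n,\qquad
\sqrt n\sum_{2^l>n}h_l(x)\le C_a\,\epsilon\kappa\,n^{1/2-\gamma}.
$$

The implied constants depend only on $a$ and $r$. Thus (20) holds with $K$ independent of $\epsilon$. Choose $\epsilon\le\epsilon_0(K)$ and apply Lemma 13. ∎

### B.3 Exceptional levels

*Proof of Theorem 7.* Put $\vartheta=1-2r(a-1)$.

*Upper bound.* For a fixed score, the law of $g_{t,k}$ does not depend on $t\ge k$. For $l\ge1$, put

$$
g_l=g_{\tau_l,\tau_l},\qquad\lambda_l=l^{-2}2^{-l/2},\qquad\mathcal B_l=\{y:\|g_l(y)\|_r>\lambda_l\}.
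$$

For $y\in\mathcal B_l$, inequality (6) gives

$$
\mathbb E\int_{|z-y|\le\lambda_l/2}|g_l(z)|^r\,dz\ge\frac{\lambda_l}2\,\mathbb E\big(|g_l(y)|-\lambda_l/2\big)_+^r\ge(\lambda_l/2)^{r+1}.
$$

By Lemma 9, the number of points in any $\lambda_l$-separated subset of $\mathcal B_l$ is therefore at most

$$
Cw(\tau_l)^{r+1}\lambda_l^{-r-1}=O\big(l^{2r+2}2^{\vartheta l/2}\big).
$$

The closed $l2^{-l/2}$-neighborhood of $\mathcal B_l$ can be covered by that many intervals of length $4l2^{-l/2}$. Hence the set of points lying in infinitely many of these neighborhoods has dimension at most $\vartheta$.

Take $x\in(0,1)$ outside this set. For all large $l$,

$$
\|g_l(y)\|_2\le\lambda_l\quad\text{whenever }|y-x|\le l2^{-l/2}. \tag{23}
$$

In particular, $\sum_kk^{-1/2}\|\mathbb E(\xi_k(x)\mid\mathcal F_0)\|_2<\infty$, and so

$$
\sum_NN^{-3/2}\Big\|\mathbb E\Big(\sum_{t\le N}\xi_t(x)\Bigm|\mathcal F_0\Big)\Big\|_2<\infty.
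$$

For a stationary, ergodic, centered and square-integrable adapted sequence, this condition implies that the normalized partial-sum process converges to a multiple of Brownian motion (Peligrad and Utev, 2005, Theorem 1.1). Thus $n^{-1/2}(S_{\rm cal}(x),S_{\rm test}(x))$ has a centered Gaussian limit.

It remains to substitute the random cutoff. Fix $b\in\mathbb R$ and put $y=x+b/\sqrt n$. For $l\le l_n$, we have $|y-x|\le2|b|2^{-l/2}$. Hence (23) applies to both $x$ and $y$ for $l_1\le l\le l_n$, where $l_1$ does not depend on $n$. Apply (8) to $\xi_t(y)-\xi_t(x)$, whose norm is at most $|y-x|^{1/2}$. For either window and any fixed $l_2\ge l_1$,

$$
n^{-1/2}\|S_T(y)-S_T(x)\|_2\le C2^{l_2/2}|y-x|^{1/2}+C\sum_{l\ge l_2}l^{-2}.
$$

The left side therefore tends to zero.

Since $S_T+nG_0$ is monotone, a finite grid makes this convergence uniform, in probability, over bounded $b$. Evaluating the calibration empirical CDF at $x\pm b/\sqrt n$, for large $b$, then gives $\hat x-x=O_{\mathbb P}(n^{-1/2})$. By (17),

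$$
\mathbb C_{n,n}(x)=\frac{S_{\rm test}(x)-S_{\rm cal}(x)}{\sqrt{2n}}+o_{\mathbb P}(1).
$$

Thus $x\notin\mathcal E$, which proves the upper bound.

*Attainment.* If $\vartheta=0$, Theorem 6 supplies a process with nonempty $\mathcal E$. Suppose that $0<\vartheta<1$. Choose rapidly increasing integers $j_i$, $i\ge1$, with $j_i/j_{i-1}\to\infty$, and put

$$
u_i=4^i2^{-j_i/2},\qquad N_i=\big\lfloor4^{-i(r+1)}2^{\vartheta j_i/2}\big\rfloor,\qquad
h_{j_i}(y)=\epsilon2^{-i}u_i\sum_{p=1}^{N_i-1}\psi\Big(\frac{y-p/N_i}{u_i}\Big).
$$

All other $h_l$ are zero. Since $N_iu_i\le1/16$, the bumps of each generation have disjoint supports inside $(0,1)$. Hence $\sum_l|h_l'|\le\epsilon$. Also

$$
2^{-j_i/2}\Big(\int h_{j_i}^r\Big)^{1/r}\le C2^{-i}2^{-j_i/2}u_i^{1+1/r}N_i^{1/r}\le C2^{-i}2^{-aj_i},
$$

so (19) gives $\delta_r(k)=O(k^{-a})$.

Let $\mathcal K$ be the set of points lying in a plateau $[p/N_i-u_i,\,p/N_i+u_i]$ of every generation. For $x\in\mathcal K$ and $n=2^{j_i}$, we have $\beta_n(x)\ge\epsilon2^i$. If the $j_i$ grow fast enough, we also have $\sqrt n\sum_{2^l>n}h_l(x)\le\epsilon$. Lemma 13, with $K=1$ and small $\epsilon$, shows that $\mathcal K\subset\mathcal E$.

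With sufficiently fast growth, each plateau of generation $i-1$ contains at least $m_i=\lceil N_iu_{i-1}\rceil\ge2$ plateaus of generation $i$. These are separated by gaps of at least $\gamma_i=1/(2N_i)$. Put $m_1=N_1-1$. For such a nested construction, Falconer (2003, Example 4.6) gives the first inequality in

$$
\dim_{\rm H}\mathcal K\ge\liminf_i\frac{\log(m_1\cdots m_{i-1})}{-\log(m_i\gamma_i)}
\ge\liminf_i\frac{\log(N_{i-1}u_{i-2})}{\log(2/u_{i-1})}=\vartheta.
$$

*The case $a\le1$.* Take $h_l(y)=\epsilon2^{-l/2}\min(y,1-y)/4$ for all $l\ge0$. Then $\sum_l|h_l'|\le\epsilon$, and (19) gives $\delta_r(k)=O(1/k)$. For every $x\in(0,1)$, we have $\beta_n(x)\asymp\log n$, while $\sqrt n\sum_{2^l>n}h_l(x)$ is bounded. Lemma 13 with $K=1$ gives $\mathcal E=(0,1)$. ∎
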